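# Necessary and Sufficient Conditions for Consistency of Sample Eigenvalues in the Power Spiked Model with Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly when the leading sample eigenvalues are consistent in the power spiked model with a fixed number of spikes, as the dimension $d$ and the sample size $n$ diverge at any relative rate. The squares of the leading standardized scores are assumed to be uniformly integrable. The remaining components, called the noise, need only have finite variances, and they may depend on each other and on the leading scores in any way. We show that the dual covariance matrix of the noise is asymptotically block diagonal with blocks of bounded size. This gives a necessary and sufficient condition for consistency, and a first-order formula for the leading sample eigenvalues that remains valid when consistency fails. For separated spikes and noise strictly below the critical level, we also characterize consistency of the Principal Component (PC) directions and scores. With fourth moment conditions on the leading scores, we characterize asymptotic normality of the consistent eigenvalues in the same range.

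**Key Words:** Consistency; Dual covariance matrix; Geometric representation; HDLSS; Heavy tails; Power spiked model; Principal component analysis.

## 1. Introduction

In High Dimension, Low Sample Size (HDLSS) data, the variables far outnumber the observations. Principal Component Analysis (PCA) is routinely applied to such data, although little is usually known about the tails of the variables or about their dependence. It is therefore useful to know which features of the distribution decide whether PCA works. We study this question when the dimension $d$ and the sample size $n$ both diverge.

For fixed $n$, Hall et al. (2005) and Ahn et al. (2007) found a geometric representation of HDLSS data, and Jung and Marron (2009) applied it to PCA. Yata and Aoshima (2009) dispensed with normality and mixing conditions. They considered population eigenvalues

$$\lambda_i=a_id^{\alpha_i}\ (i\le m),\qquad \lambda_j=c_j\ (j>m),\tag{1}$$

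with constants $a_i>0$, $c_j\ge0$ and $\alpha_1\ge\dots\ge\alpha_m>0$. Assuming bounded fourth moments of all the sphered variables, they showed that the $i$-th sample eigenvalue is consistent if $n\to\infty$ and $d^{2-2\alpha_i}/n\to0$. They also obtained asymptotic normality for distinct spikes. Yata and Aoshima (2013) introduced the more general power spiked model and gave sufficient conditions there, again through fourth moments.

Finer results are known under more structure. Shen et al. (2016), Wang and Fan (2017), Cai et al. (2020) and Nakayama (2026) work with independent or sub-Gaussian components. Dinh et al. (2026) allow dependence, but require eighth moments of linear forms and concentration of quadratic forms. For elliptical data, Ding et al. (2023) and Hu et al. (2025) showed that the longest observations create spurious eigenvalues. Under general dependence, matrix concentration inequalities such as those of Tropp (2012) and Jirak et al. (2024) bound the noise from above.

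However, upper bounds give only sufficient conditions, and the sharp results just cited restrict the distribution of the noise. In fact, no criterion based on the covariance matrix, the leading scores and the length of the noise vector can be exact in general. Proposition 1 gives two bounded distributions that agree in all these respects, while PCA is consistent for only one of them.

In this paper, we give a necessary and sufficient condition for consistency of the leading eigenvalues in the power spiked model (Theorem 2). We assume uniform integrability of the squared leading scores, and nothing about the noise beyond its covariance matrix. To our knowledge, no exact criterion was known in this generality. Under (1), the criterion involves the joint law of at most $\max(1,\lfloor1/\alpha_m\rfloor)$ observations, and this number cannot be lowered. The main tool is a block diagonal version of the geometric representation (Theorem 1). We also find the first-order behavior of the eigenvalues when they are inconsistent (Theorem 3). Under further separation conditions, we treat asymptotic normality, PC directions and PC scores (Theorems 4–6).

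## 2. HDLSS setting

Let $X=[x_1,\dots,x_n]$ have independent and identically distributed (i.i.d.) columns with mean zero and covariance matrix $\Sigma=\sum_{j=1}^d\lambda_jh_jh_j^T$. Here $\lambda_1\ge\dots\ge\lambda_d\ge0$ and the $h_j$ are orthonormal. The distribution may change with $d$. Limits are taken as $d\to\infty$ with $n=n(d)\to\infty$, and no relation between $n$ and $d$ is imposed.

Fix $m$ with $\lambda_m>0$. Put $z_{jk}=\lambda_j^{-1/2}h_j^Tx_k$ whenever $\lambda_j>0$, and write

$$x_k=\sum_{i=1}^m\lambda_i^{1/2}z_{ik}h_i+y_k,\qquad \rho_k=\|y_k\|^2/n.\tag{2}$$

We call $y_k$ the noise. Let $w_k=(z_{1k},\dots,z_{mk})^T$, $\mathbf z_i=(z_{i1},\dots,z_{in})^T$, $Z=[\mathbf z_1,\dots,\mathbf z_m]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. The sample covariance matrix $S=n^{-1}XX^T$ has the same nonzero eigenvalues as

$$S_D=n^{-1}X^TX=U_1+U_2,\qquad U_1=n^{-1}Z\Lambda Z^T,\quad U_2=n^{-1}(y_k^Ty_l)_{k,l\le n}.$$

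For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the nonnegative definite order. Our two basic assumptions are:

- **(A-i)** For $i=1,\dots,m$, the variables $z_{i1}^2$ are uniformly integrable over $d$.
- **(A-ii)** For a fixed integer $r\ge1$, $\ \tau=\sum_{j>m}(\lambda_j/\lambda_m)^{r+1}\to0$.

Assumption (A-ii) is the power spiked model of Yata and Aoshima (2013). Model (1) satisfies it with $r=\max(1,\lfloor1/\alpha_m\rfloor)$.

Put $v_k=\{n(\lambda_m+\rho_k)\}^{-1/2}y_k$, so that $\|v_k\|\le1$. For $\varepsilon\in(0,1)$, let $\Gamma(\varepsilon)$ be the graph on $\{1,\dots,n\}$ that joins $k\ne l$ when $|v_k^Tv_l|>\varepsilon$. We call its connected components *clusters*. Let $B_\varepsilon$ be the block diagonal matrix obtained from $U_2$ by setting the entries between different clusters to zero.

**Theorem 1.** *Let $r\ge1$ be an integer, and suppose that the sum $\tau$ in (A-ii) is at most one. There is a constant $C_r$, depending only on $r$, such that the following holds for all $n$, $d$ and $\varepsilon\in(0,1)$. With probability at least $1-C_r\tau\varepsilon^{-4r}$, every cluster of $\Gamma(\varepsilon)$ has at most $r$ members and*

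$$-(2r+1)\varepsilon D\preceq U_2-B_\varepsilon\preceq(2r+1)\varepsilon D,\qquad D=\mathrm{diag}(\lambda_m+\rho_1,\dots,\lambda_m+\rho_n).\tag{3}$$

For $r=1$ the blocks are scalars, which is the familiar near orthogonality of HDLSS observations. For $r\ge2$, near orthogonality can fail, but only within groups of at most $r$ observations.

Under (A-ii), we fix a sequence $\delta\to0$ in $(0,1)$ with $\tau\delta^{-4r}\to0$. We write $B=B_\delta$ and denote its eigenvalues by $\beta_1\ge\dots\ge\beta_n$.

## 3. Consistency and asymptotic normality of eigenvalues

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $S_D$, with unit eigenvectors $\hat u_i$. A set of indices is *$\varepsilon$-linked* if it induces a connected subgraph of $\Gamma(\varepsilon)$. In particular, a singleton is $\varepsilon$-linked.

Let $t=t(d)$ be a nonrandom sequence with $\liminf t/\lambda_m>0$. We say that the *cluster condition* $\mathcal C(t)$ holds if, for every $\varepsilon\in(0,1)$ and $s=1,\dots,r$,

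$$n^sP\Big(\{1,\dots,s\}\text{ is }\varepsilon\text{-linked and }\Big\|\sum_{k=1}^sy_ky_k^T\Big\|>(1+\varepsilon)nt\Big)\to0.\tag{4}$$

For $s=1$, this reads $nP(\rho_1>(1+\varepsilon)t)\to0$. Our main result is the following.

**Theorem 2.** *Assume (A-i) and (A-ii). Then*

$$\hat\lambda_i/\lambda_i=1+o_p(1)\tag{5}$$

*holds for all $i=1,\dots,m$ if and only if*

*(i) $z_{i1}^2\|y_1\|^2/(n\lambda_i)=o_p(1)$ for $i=1,\dots,m$, and*

*(ii) $\mathcal C(\lambda_m)$ holds.*

Condition (i) says that typical noise does not inflate a spike. Condition (ii) says that no small group of observations creates a spurious eigenvalue above $\lambda_m$.

**Corollary 1.** *Assume (A-i), (A-ii) and condition (i) of Theorem 2. For (5) to hold for all $i\le m$,*

- *it is sufficient that $nP(\rho_1>(1+\varepsilon)\lambda_m/r)\to0$ for every $\varepsilon>0$;*
- *it is necessary that $nP(\rho_1>(1+\varepsilon)\lambda_m)\to0$ for every $\varepsilon>0$.*

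The two conditions coincide when $r=1$, which covers $\alpha_m>1/2$ in (1). In general, both constants are attained.

**Proposition 1.** *Let $\alpha\in(0,1)$, $r=\lfloor1/\alpha\rfloor$, $\omega>0$ and $n\sim2d^{1-\alpha}/\omega$, where $d-1$ runs through the powers of two. Let $x_1$ equal $\pm(\sqrt{2d^\alpha},0,\dots,0)^T$ or $\pm\sqrt2\,(0,g^T)^T$, the four choices being equally likely and independent of $g$. Consider two cases:*

*(a) $g$ is uniform on $\{-1,1\}^{d-1}$;*

*(b) $g$ is uniform on the columns of a Hadamard matrix of order $d-1$.*

*In both cases $\Sigma=\mathrm{diag}(d^\alpha,1,\dots,1)$ and, with $m=1$, the law of $(z_{11},\rho_1)$ is the same. Yet $\hat\lambda_1$ is consistent in (a) if and only if $\omega\le1$, and in (b) if and only if $\omega\le1/r$. In (b) with $r\ge2$ and $1/r<\omega\le1/(r-1)$, condition (4) with $t=\lambda_1$ fails only for $s=r$.*

**Corollary 2.** *Assume (1), and let $E|z_{j1}|^p$ be bounded over $j$ and $d$ for some $p>2$. Then (5) holds for each $i\le m$ such that $d^{1-\alpha_i}/n^{1-2/p}\to0$.*

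**Remark 1.** The case $p=4$ of Corollary 2 is Theorem 1 of Yata and Aoshima (2009). Conditions of this kind force $\max_k\rho_k=o_p(\lambda_i)$. Under (1), their sufficiency can also be derived by truncation from the matrix Chernoff inequality (Tropp, 2012). The contribution of Theorem 2 is the exact boundary, on which the noise and the spikes have the same order.

We next describe the sample eigenvalues without assuming consistency. Let

$$\zeta=\inf\{t\ge0:P(\rho_1>t)\le n^{-1/2}\},\qquad\bar\rho_k=\min(\rho_k,\zeta).$$

Write $\phi_i(A)$ for the $i$-th largest eigenvalue of a symmetric matrix $A$. For $t>\zeta$ and $i\le m$, define

$$F(t)=E\Big(\frac{w_1w_1^T}{t-\bar\rho_1}\Big),\quad f_i(t)=\phi_i\big(\Lambda^{1/2}F(t)\Lambda^{1/2}\big),\quad\theta_i=\inf\{t>\zeta:f_i(t)\le1\}.\tag{6}$$

The $\theta_i$ are nonrandom, and they depend only on $n$, $\Lambda$ and the law of $(w_1,\rho_1)$.

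**Theorem 3.** *Assume (A-i) and (A-ii), and fix $i\le m$. Let $\gamma_i$ be the $i$-th largest member of the list $\theta_1,\dots,\theta_m,\beta_1,\dots,\beta_n$. Then*

$$\hat\lambda_i/\gamma_i=1+o_p(1).\tag{7}$$

*Moreover, (5) holds for this $i$ if and only if $\theta_i/\lambda_i\to1$ and $\mathcal C(\lambda_i)$ holds.*

**Remark 2.** If $\|y_1\|$ is constant, then $\theta_i=\lambda_i+n^{-1}\sum_{j>m}\lambda_j$. This is the bias familiar from Yata and Aoshima (2013) and Wang and Fan (2017). If $r=1$, the $\beta_j$ are the ordered $\rho_k$ with probability tending to one.

For asymptotic normality we use two more assumptions:

- **(A-iii)** $\liminf\lambda_j/\lambda_{j+1}>1$ for $j=1,\dots,m-1$.
- **(A-iv)** $\mathcal C(c\lambda_m)$ holds for some constant $c\in(0,1)$.

Assumption (A-iv) is the strict form of condition (ii) of Theorem 2.

**Theorem 4.** *Assume (A-ii)–(A-iv) and condition (i) of Theorem 2. Let $E(z_{j1}^4)$ be bounded for $j\le m$, and fix $i\le m$. Then*

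$$\hat\lambda_i/\lambda_i=n^{-1}\|\mathbf z_i\|^2+o_p(n^{-1/2})\tag{8}$$

*if and only if*

$$nE\min\Big\{1,\frac{z_{i1}^2\|y_1\|^2}{n^{3/2}\lambda_i}\Big\}\to0.\tag{9}$$

*Suppose also that $z_{i1}^4$ is uniformly integrable and that $M_i=\mathrm{Var}(z_{i1}^2)$ is bounded away from zero. Then (9) is necessary and sufficient for*

$$\sqrt{n/M_i}\,(\hat\lambda_i/\lambda_i-1)\Rightarrow N(0,1).\tag{10}$$

**Remark 3.** Under (1) with bounded fourth moments of all the $z_{j1}$, the left side of (9) is $O(d^{1-\alpha_i}/\sqrt n)$. This gives the rate in Theorem 2 of Yata and Aoshima (2009). Condition (9) does not require $E(z_{i1}^2\|y_1\|^2)$ to be finite.

## 4. Consistency of PC directions

The $i$-th sample direction is $\hat h_i=(n\hat\lambda_i)^{-1/2}X\hat u_i$, with the sign chosen so that $h_i^T\hat h_i\ge0$. It is called consistent if

$$\mathrm{Angle}(\hat h_i,h_i)=o_p(1).\tag{11}$$

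**Theorem 5.** *Assume (A-i) and (A-ii). If (11) holds for all $i\le m$, then conditions (i) and (ii) of Theorem 2 hold. If (A-iii) and (A-iv) are also assumed, then (11) holds for all $i\le m$ if and only if condition (i) holds.*

**Remark 4.** Theorems 2 and 3 include the boundary case in which $\mathcal C(\lambda_m)$ holds but (A-iv) fails. We do not characterize (10) or (11) in that case.

## 5. Principal component scores

The $i$-th score of $x_k$ is $s_{ik}=h_i^Tx_k$, and its estimate is $\hat s_{ik}=\hat h_i^Tx_k$. Following Yata and Aoshima (2009), we measure the error by $V(\hat s_i)=n^{-1}\sum_k(\hat s_{ik}-s_{ik})^2$.

**Theorem 6.** *Assume (A-i) and (A-ii). For each $i\le m$, we have $V(\hat s_i)/\lambda_i=o_p(1)$ if and only if (11) holds. Hence the criteria of Theorem 5 also apply to the scores.*

## Appendix

We write "w.h.p." for "with probability tending to one", and $\|\cdot\|_q$ for the Schatten norm. Constants $C$, $C_q$ and $C_r$ may change from line to line.

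Let $\mu=\lambda_{m+1}/\lambda_m$, and let $\nu$ be $n$ times the law of $v_1$. Put $\Omega=\int vv^Td\nu(v)$, and $\sigma(v)=v^T\Omega v$ for $\|v\|\le1$. We have $\Omega\preceq E(y_1y_1^T)/\lambda_m$, and Jensen's inequality gives $\sigma(v)^r\le v^T\Omega^rv$. Hence, when $\tau\le1$,

$$\sigma\le\mu\le1,\qquad \mathrm{tr}\,\Omega^{a+1}\le\tau,\qquad\int\sigma^ad\nu\le\tau\qquad(a\ge r).\tag{12}$$

For fixed $v$ with $\|v\|\le1$, Markov's inequality gives

$$P(|v^Tv_1|>\varepsilon)\le\frac{\sigma(v)}{n\varepsilon^2}\le\frac{\mu}{n\varepsilon^2}.\tag{13}$$

Under (A-ii) we have $\mu/\delta^2\to0$, because $(\mu/\delta^2)^{r+1}\le\tau\delta^{-4r}$. Finally, put

$$T=n^{-1}Z^TZ,\qquad\hat\Psi=n^{-1}Z^TU_2Z,\qquad\Psi=E(\bar\rho_1w_1w_1^T).$$

Lemmas 1–3 are versions of known tools, proved here for completeness. Lemma 1 is a weak form of an inequality of Sidorenko (1994). Lemma 2 is a matrix Rosenthal inequality; see Mackey et al. (2014). Lemma 3 follows the decoupling argument for random submatrices in Tropp (2008).

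**Lemma 1.** *Let $\kappa\ge0$ be a bounded symmetric kernel, and put $g(v)=\int\kappa(v,v')d\nu(v')$. For any tree on $\{0,\dots,s\}$,*

$$\int\prod_{\text{edges }\{k,l\}}\kappa(u_k,u_l)\,d\nu(u_0)\cdots d\nu(u_s)\le(s+1)\int g^sd\nu.$$

*If $\kappa$ is an indicator, the graph joining $k\ne l$ when $\kappa(v_k,v_l)=1$ has a component with more than $s$ vertices with probability at most $C_s\int g^sd\nu$.*

*Proof.* Cover the domain by the $s+1$ regions on which a given vertex $j$ maximizes $g(u_j)$. On such a region, root the tree at $j$ and integrate out the leaves one at a time. Each step gives the value of $g$ at the parent, which is at most $g(u_j)$. This proves the inequality.

A component with more than $s$ vertices contains a tree with $s$ edges. A union bound over labelled trees and over at most $n^{s+1}$ tuples of indices proves the second claim. □

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be bounded i.i.d. vectors in a separable Hilbert space, and let $A=\sum_k\xi_k\otimes\xi_k$. For every integer $q\ge2$,*

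$$E\|A\|_q^q\le C_q\big(\|EA\|_q^q+nE\|\xi_1\|^{2q}\big).$$

*Proof.* Put $A'=A-\xi_1\otimes\xi_1$ and $x=E\|A\|_q^q=nE\langle\xi_1,A^{q-1}\xi_1\rangle$. Expand $(A'+\xi_1\otimes\xi_1)^{q-1}$ into $2^{q-1}$ words. A word with $j$ rank-one factors contributes $\prod_{l=0}^j\langle\xi_1,A'^{p_l}\xi_1\rangle$, where $\sum_lp_l=q-1-j$.

For $\xi_1\ne0$, let $a=\|\xi_1\|^2$ and define $b\ge0$ by $ab^{q-1}=\langle\xi_1,A'^{q-1}\xi_1\rangle$. By Jensen's inequality, the contribution is at most $a^{j+1}b^{q-1-j}\le a^q+ab^{q-1}$. Independence, Hölder's inequality and $A'\preceq A$ now give

$$x\le2^{q-1}\big[nE\|\xi_1\|^{2q}+E\,\mathrm{tr}\{(EA)A'^{q-1}\}\big]\le2^{q-1}\big[nE\|\xi_1\|^{2q}+\|EA\|_q\,x^{1-1/q}\big].$$

Since $x<\infty$, Young's inequality completes the proof. □

**Lemma 3.** *Let $\kappa$ be a bounded symmetric kernel, with integral operator $\mathcal K$ on $L^2(\nu)$. Let $K$ have entries $\kappa(v_k,v_l)$ for $k\ne l$ and zero diagonal. For every integer $q\ge2$,*

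$$E\|K\|_{2q}^{2q}\le C_q\Big\{\|\mathcal K\|_{2q}^{2q}+\int\Big(\int\kappa(v,v')^2d\nu(v')\Big)^qd\nu(v)+\iint\kappa^{2q}d\nu\,d\nu\Big\}.$$

*Proof.* Let $\Pi$ be the coordinate projection onto an independent uniformly random subset of $\{1,\dots,n\}$. Then $K=4E_\Pi\{\Pi K(I-\Pi)\}$. Let $(\tilde v_l)$ be an independent copy of the sample, and put $\tilde K=(\kappa(v_k,\tilde v_l))_{k,l}$. For fixed $\Pi$, the matrices $\Pi K(I-\Pi)$ and $\Pi\tilde K(I-\Pi)$ have the same law. Thus $E\|K\|_{2q}^{2q}\le4^{2q}E\|\tilde K\|_{2q}^{2q}$.

Given $(\tilde v_l)$, the rows of $\tilde K$ are i.i.d. The conditional mean of $\tilde K^T\tilde K$ is the Gram matrix of the functions $\varphi_l=\kappa(\cdot,\tilde v_l)\in L^2(\nu)$. Lemma 2 therefore gives

$$E\|\tilde K\|_{2q}^{2q}\le C_qE\Big\|\sum_l\varphi_l\otimes\varphi_l\Big\|_q^q+C_q\int E\Big(\sum_l\kappa(v,\tilde v_l)^2\Big)^qd\nu(v).$$

Apply Lemma 2 in $L^2(\nu)$ to the first term, using $E\sum_l\varphi_l\otimes\varphi_l=\mathcal K^2$. Apply it in dimension one to the second term. □

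*Proof of Theorem 1.* We separate a sparse graph of large entries from the rest of the matrix. This device is common for heavy-tailed random matrices; see, for example, Li et al. (2026). Here the cutoff depends on the two observations, which is what avoids any dependence on $n$ and $d$.

By (12), (13) and Lemma 1, $\Gamma(\varepsilon)$ has a cluster with more than $r$ members with probability at most $C_r\tau\varepsilon^{-2r}$.

Let $\chi(v,v')$ be the indicator of $|v^Tv'|>\max\{\sigma(v),\sigma(v')\}^{1/4}$. Put $\kappa_1=(v^Tv')\chi$ and $\kappa_2=(v^Tv')(1-\chi)$. Let $K_1,K_2$ and $\mathcal K_1,\mathcal K_2$ be the corresponding matrices and operators of Lemma 3. Since $\int(v^Tv')^2d\nu(v')=\sigma(v)$, we have

$$\int\chi\,d\nu(v')\le\sigma(v)^{1/2},\qquad\int|\kappa_1|\,d\nu(v')\le\sigma(v)^{3/4}.\tag{14}$$

(Both integrals vanish if $\sigma(v)=0$.) Apply Lemma 1 to $\chi$ with $s=2r$. Outside an event of probability $C_r\tau$, every row of $K_1$ has at most $2r-1$ nonzero entries.

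We next apply Lemma 3 to $\kappa_2$ with $q=2r$. By (12),

$$\int\Big(\int\kappa_2^2\,d\nu\Big)^{2r}d\nu\le\int\sigma^{2r}d\nu\le\tau$$

and

$$\iint\kappa_2^{4r}d\nu\,d\nu\le\iint(v^Tv')^2\{\sigma(v)^{r-1/2}+\sigma(v')^{r-1/2}\}d\nu\,d\nu\le2\tau.$$

The operator $\mathcal K_1+\mathcal K_2$ has the same nonzero eigenvalues as $\Omega$, so $\|\mathcal K_1+\mathcal K_2\|_{4r}^{4r}\le\tau$. Also, $\|\mathcal K_1\|_{4r}^{4r}$ is the integral of a product of $\kappa_1$ around a cycle of length $4r$. Take absolute values, bound one factor by one, and apply Lemma 1 to the remaining path. By (14) and (12),

$$\|\mathcal K_1\|_{4r}^{4r}\le4r\int\sigma^{3(4r-1)/4}d\nu\le4r\tau.$$

Hence $\|\mathcal K_2\|_{4r}^{4r}\le C_r\tau$. Lemma 3 and Markov's inequality give $P(\|K_2\|>\varepsilon)\le C_r\tau\varepsilon^{-4r}$.

Work outside the three exceptional events. Let $\mathcal P$ be the map that keeps only the entries within clusters of $\Gamma(\varepsilon)$. It does not increase the operator norm, and

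$$D^{-1/2}(U_2-B_\varepsilon)D^{-1/2}=(K_1-\mathcal PK_1)+(K_2-\mathcal PK_2).$$

The first term is symmetric and has at most $2r-1$ nonzero entries in each row, each of modulus at most $\varepsilon$. Its norm is therefore at most $(2r-1)\varepsilon$. The second term has norm at most $2\varepsilon$. This proves (3). □

**Lemma 4.** *Assume (A-ii). Let $t$ be nonrandom with $\liminf t/\lambda_m>0$, and fix $j\ge1$. The following are equivalent:*

*(a) $\mathcal C(t)$ holds;*

*(b) $\|U_2\|/t\le1+o_p(1)$;*

*(c) $\beta_j/t\le1+o_p(1)$.*

*Proof.* Assume (a) and fix $\varepsilon$. By Theorem 1 and a union bound using (4), w.h.p. $\|B_\varepsilon\|\le(1+\varepsilon)t$. Then also $\max_k\rho_k\le(1+\varepsilon)t$, so (3) gives $\|U_2\|\le(1+\varepsilon)t+(2r+1)\varepsilon(\lambda_m+2t)$. As $\varepsilon$ is arbitrary, (b) follows. Since $\beta_j\le\|B\|\le\|U_2\|$, (b) implies (c).

Suppose that (a) fails. Along a subsequence, the left side of (4) is bounded away from zero for some $s$ and $\varepsilon$. Call an $s$-set of indices *bad* if it has the property in (4). Take $jr$ disjoint groups of $\lfloor n/(jr)\rfloor$ indices, and let $N$ count the bad sets in one group. Then $EN\ge c_0>0$ along the subsequence.

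Disjoint pairs of sets contribute at most $(EN)^2$ to $EN^2$. Now let $A$ be bad, and let $A'$ be an $\varepsilon$-linked $s$-set that meets $A$, with $|A'\setminus A|=u$. The members of $A'\setminus A$ can be listed so that each is joined to $A$ or to an earlier member. Given the observations in $A$, a particular list has this property with probability at most $\{2s\mu/(n\varepsilon^2)\}^u$, by (13). There are at most $2^sn^u$ choices of the list and of $A\cap A'$. Summing over $u<s$ gives $EN^2\le(EN)^2+C\,EN$. Therefore

$$P(N>0)\ge(EN)^2/EN^2\ge c_0/(c_0+C).$$

By independence, all $jr$ groups contain a bad set with probability bounded away from zero. Once $\delta\le\varepsilon$, each bad set lies in a cluster of $\Gamma(\delta)$ whose block has norm above $(1+\varepsilon)t$. By Theorem 1, w.h.p. no cluster contains more than $r$ of these disjoint sets. So at least $j$ blocks have norm above $(1+\varepsilon)t$ with probability bounded away from zero, and (c) fails. □

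**Lemma 5.** *Assume (A-i) and (A-ii). Then $T=I+o_p(1)$, and the following hold.*

*(a) Let $\hat F(t)=n^{-1}Z^T(tI-B)^{-1}Z$ and fix $c>0$. Then $t\|\hat F(t)-F(t)\|=o_p(1)$, uniformly over all $t>0$ such that $t\ge(1+c)\zeta$ and $\min_j|t-\beta_j|\ge ct$.*

*(b) If $\|U_2\|=O_p(\lambda_m)$ and $\zeta=O(\lambda_m)$, then $\hat\Psi=\Psi+o_p(\lambda_m)$.*

*Proof.* Let $\pi(L)=\sup_dE(\|w_1\|^2;\|w_1\|^2>L)$, which tends to zero as $L\to\infty$ by (A-i). For any measurable $f$ with $|f|\le1$, truncation gives

$$E\Big\|n^{-1}\sum_kf(\rho_k)w_kw_k^T-E\{f(\rho_1)w_1w_1^T\}\Big\|\le Ln^{-1/2}+2\pi(L).\tag{15}$$

Thus the left side tends to zero uniformly in $f$. Taking $f=1$ gives $T=I+o_p(1)$.

Let $J$ be the set of indices $k$ that are not isolated in $\Gamma(\delta)$ or have $\rho_k>\zeta$. By (13), $E|J|/n\le\mu/\delta^2+n^{-1/2}\to0$. Since $E(n^{-1}\sum_{k\in J}\|w_k\|^2)\le LE|J|/n+\pi(L)$ for every $L$,

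$$n^{-1}\sum_{k\in J}\|w_k\|^2=o_p(1).\tag{16}$$

Put $\bar B=\mathrm{diag}(\bar\rho_1,\dots,\bar\rho_n)$. For $t$ as in (a), the matrix $t(tI-B)^{-1}-t(tI-\bar B)^{-1}$ is supported on $J\times J$ and has norm at most $1+2/c$. By (16), we may replace $B$ by $\bar B$. If $\zeta=0$, (a) now follows from $T=I+o_p(1)$. Otherwise, write

$$\frac t{t-\bar\rho_k}=\sum_{l\ge0}(\zeta/t)^l(\bar\rho_k/\zeta)^l.$$

Since $(\zeta/t)^l\le(1+c)^{-l}$, applying (15) to each term proves (a).

In (b), we have $\|D\|\le\lambda_m+\|U_2\|$, so (3) gives $\|U_2-B\|=o_p(\lambda_m)$. The matrix $B-\bar B$ is supported on $J\times J$ and has norm $O_p(\lambda_m)$. The claim follows from (16) and (15). □

**Lemma 6.** *Assume (A-i)–(A-iii), and fix $i\le m$. Suppose that (5) holds for this $i$, that $\|U_2\|/\lambda_m\le c+o_p(1)$ for some $c<1$, and that $\hat\Psi_{jj}=o_p(\lambda_j)$ for all $j\le m$. Then $n^{-1/2}|\mathbf z_i^T\hat u_i|=1+o_p(1)$. Moreover, there is a constant $C$ such that $\Delta=\hat\lambda_i/\lambda_i-T_{ii}$ satisfies w.h.p.*

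$$C^{-1}\hat\Psi_{ii}/\lambda_i-C\|T-I\|^2\le\Delta\le C\hat\Psi_{ii}/\lambda_i+C\|T-I\|^2.\tag{17}$$

*Proof.* All inequalities in this proof hold w.h.p. Put $t=\hat\lambda_i$, so that $\|U_2\|\le c_1t$ for a constant $c_1<1$. Let $Q=n^{-1}Z^TU_2(tI-U_2)^{-1}Z$. Then

$$\hat\Psi/t\preceq Q\preceq\hat\Psi/\{(1-c_1)t\},\qquad\|Q\|\le C,\qquad Q_{jj}=o_p(1)\quad(j\ge i).\tag{18}$$

The eigenvector equation gives $\hat u_i=n^{-1/2}(tI-U_2)^{-1}Za$, where $a=n^{-1/2}\Lambda Z^T\hat u_i\ne0$. Hence $Aa=0$ for $A=T+Q-t\Lambda^{-1}$.

Use the subscripts $+$ and $-$ for the index sets $\{j<i\}$ and $\{j>i\}$, either of which may be empty. By (A-iii) and (18), there is a constant $c_2>0$ such that

$$A_{++}\succeq(T-t\Lambda^{-1})_{++}\succeq c_2I,\qquad A_{--}\preceq-c_2I.$$

Let $A_0$ be $A$ without its $i$-th row and column. For $e=(e_+,e_-)$ we have $(e_+,-e_-)^TA_0e\ge c_2\|e\|^2$, so $\|A_0^{-1}\|\le1/c_2$. Thus $a_i\ne0$, and we rescale $a$ so that $a_i=1$.

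Let $b$ be the $i$-th column of $A$ without its $i$-th entry. Then

$$(a_+,a_-)=-A_0^{-1}b,\qquad\Delta=Q_{ii}-b^TA_0^{-1}b,\qquad\|b\|^2\le2\|T-I\|^2+2\|Q\|Q_{ii}.$$

With (18), this gives the upper bound in (17). It also shows that $(a_+,a_-)=o_p(1)$. The vector $\hat u_i$ is proportional to $n^{-1/2}\{I+U_2(tI-U_2)^{-1}\}Za$, and $n^{-1}\|U_2(tI-U_2)^{-1}\mathbf z_i\|^2\le CQ_{ii}=o_p(1)$. This proves the first claim.

For the lower bound, multiply $Aa=0$ by $(a_+,1,-a_-)^T$. With $a^*=(a_+,1,0)$, we obtain $a^{*T}Aa^*=a_-^TA_{--}a_-\le0$. Expanding the left side gives

$$\Delta\ge c_2\|a_+\|^2-2\|a_+\|\|T-I\|+a^{*T}Qa^*\ge\frac{c_2}2\|a_+\|^2+a^{*T}Qa^*-\frac2{c_2}\|T-I\|^2.$$

Since $Q_{ii}\le2a^{*T}Qa^*+2\|Q\|\|a_+\|^2$, the lower bound follows from (18). □

**Lemma 7.** *If $E(z_{i1}^4)$ is bounded, then $\sqrt n\,\hat\Psi_{ii}/\lambda_i=o_p(1)$ if and only if (9) holds.*

*Proof.* Put $\xi_k=n^{-3/4}\lambda_i^{-1/2}z_{ik}y_k$. Then $E\xi_k=0$ and $\sqrt n\,\hat\Psi_{ii}/\lambda_i=\|\sum_k\xi_k\|^2$. Condition (9) says that $nE\min(1,\|\xi_1\|^2)\to0$.

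Assume (9), and let $G=\{\|\xi_1\|>1\}$. Since $nP(G)\to0$, w.h.p. no $\xi_k$ has norm above one. The truncated sum has total variance at most $nE(\|\xi_1\|^2;G^c)\to0$. Its mean is $-nE(\xi_1;G)$, and the Cauchy–Schwarz inequality in each direction gives

$$\|nE(\xi_1;G)\|^2\le\mu\sqrt n\,E(z_{i1}^2;G)\le\{E(z_{i1}^4)\,nP(G)\}^{1/2}\to0.$$

Hence $\|\sum_k\xi_k\|=o_p(1)$.

Conversely, suppose that $\|\sum_k\xi_k\|=o_p(1)$. Let $\eta_k=\xi_k-\xi_k'$, where $(\xi_k')$ is an independent copy, and let $e_k$ be independent random signs. Then $Y=\|\sum_ke_k\eta_k\|^2=o_p(1)$. Given the $\eta_k$, the variable $Y$ has mean $R=\sum_k\|\eta_k\|^2$ and second moment at most $3R^2$. By the Paley–Zygmund inequality, $Y\ge R/2$ with conditional probability at least $1/12$. So $R=o_p(1)$, and $(Ee^{-\|\eta_1\|^2})^n\to1$. It follows that $nE\min(1,\|\eta_1\|^2)\to0$.

By Fubini's theorem, there are nonrandom vectors $b$ with $nE\min(1,\|\xi_1-b\|^2)\to0$. In particular, $\sqrt n\|\xi_1-b\|=o_p(1)$. For a unit vector $u$ parallel to $b$, we have $\sqrt nE|u^T\xi_1|\le n^{-1/4}$. Therefore $\sqrt n\|b\|\to0$. Now (9) follows from $\min(1,\|\xi_1\|^2)\le2\min(1,\|\xi_1-b\|^2)+2\|b\|^2$. □

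*Proof of Theorem 3.* We have $I/t\preceq F(t)\preceq I/(t-\zeta)$, and $tF(t)$ is nonincreasing. Hence the $\theta_j$ are finite, $\theta_1\ge\dots\ge\theta_m$ and $\theta_j\ge\max(\lambda_j,\zeta)$. For $t>\zeta$ we also have

$$f_j(t)\le\theta_j/t\ \text{ if }t>\theta_j,\qquad f_j(t)\ge\theta_j/t\ \text{ if }t<\theta_j.\tag{19}$$

By the definition of $\gamma_i$,

$$\max(\theta_i,\beta_i)\le\gamma_i\le\max(\theta_i,\beta_1).\tag{20}$$

We first replace $U_2$ by $B$. Let $\mathcal I$ index the $i$ largest $\rho_k$, with ties broken by index. If $k\in\mathcal I$ and $l\ne k$, then $k$ is still among the $i$ largest after observation $l$ is deleted. Condition on that reduced sample, apply (13) to $v_l$, and sum over $l$. This shows that some member of $\mathcal I$ has a neighbor in $\Gamma(\delta)$ with probability at most $i\mu/\delta^2\to0$.

So w.h.p. the $\rho_k$, $k\in\mathcal I$, are scalar blocks of $B$, and the $i$-th largest value $\rho_{(i)}$ is at most $\beta_i$. Since $P(\rho_1\ge\zeta)\ge n^{-1/2}$, also $\rho_{(i)}\ge\zeta$ w.h.p. Treating $\mathcal I$ and its complement separately, we obtain w.h.p.

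$$\zeta\le\beta_i,\qquad D\preceq B+(\lambda_m+\beta_i)I\preceq U_1+B+2\gamma_iI.$$

By (3), w.h.p. $\pm\{S_D-(U_1+B)\}\preceq(2r+1)\delta(U_1+B+2\gamma_iI)$. It therefore suffices to prove that $\phi_i(U_1+B)/\gamma_i=1+o_p(1)$.

We use the standard reduction of a finite-rank perturbation to an $m\times m$ matrix; compare Benaych-Georges and Nadakuditi (2011). Suppose that $t$ is not an eigenvalue of $B$. Count the positive eigenvalues of

$$\begin{pmatrix}B-tI&n^{-1/2}Z\\ n^{-1/2}Z^T&-\Lambda^{-1}\end{pmatrix}$$

through each of its two Schur complements. With $\hat f_j(t)=\phi_j(\Lambda^{1/2}\hat F(t)\Lambda^{1/2})$, this gives

$$\#\{j:\phi_j(U_1+B)>t\}=\#\{j:\beta_j>t\}+\#\{j\le m:\hat f_j(t)>1\}.\tag{21}$$

Since $tF(t)\succeq I$, Lemma 5(a) places $\hat F(t)$ between $\{1\pm o_p(1)\}F(t)$. Hence $\hat f_j(t)/f_j(t)=1+o_p(1)$, uniformly over the values of $t$ allowed there.

Fix $\varepsilon\in(0,1/4)$, and take $c=\varepsilon/(4m)$ in Lemma 5(a). At most $i-1$ of the $\beta_j$ exceed $\gamma_i$. Divide $[(1+\varepsilon)\gamma_i,(1+2\varepsilon)\gamma_i]$ into $i$ equal parts. One part has no $\beta_j$ in its interior, and its midpoint $t$ is allowed in Lemma 5(a). By (19), $f_j(t)\le1/(1+\varepsilon)$ whenever $\theta_j\le\gamma_i$. So w.h.p. the right side of (21) is at most

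$$\#\{j:\beta_j>\gamma_i\}+\#\{j:\theta_j>\gamma_i\}\le i-1.$$

Thus $\phi_i(U_1+B)\le(1+2\varepsilon)\gamma_i$ w.h.p.

If $\beta_i\ge(1-3\varepsilon)\gamma_i$, then $\phi_i(U_1+B)\ge(1-3\varepsilon)\gamma_i$ because $U_1\succeq0$. Otherwise $\zeta\le\beta_i<(1-3\varepsilon)\gamma_i$, and the same construction gives an allowed $t$ in $[(1-2\varepsilon)\gamma_i,(1-\varepsilon)\gamma_i]$. By (19), $f_j(t)\ge1/(1-\varepsilon)$ whenever $\theta_j\ge\gamma_i$. So w.h.p. the right side of (21) is at least

$$\#\{j:\beta_j\ge\gamma_i\}+\#\{j:\theta_j\ge\gamma_i\}\ge i.$$

In both cases $\phi_i(U_1+B)\ge(1-3\varepsilon)\gamma_i$ w.h.p. This proves (7).

The last assertion follows from (7), (20), the bound $\theta_i\ge\lambda_i$, and Lemma 4 with $t=\lambda_i$, applied with $j=1$ and $j=i$. □

*Proof of Theorem 2.* The condition $\mathcal C(\lambda_m)$ implies $\mathcal C(\lambda_i)$ for all $i\le m$. By Theorem 3, it remains to show that, under $\mathcal C(\lambda_m)$, condition (i) is equivalent to $\theta_i/\lambda_i\to1$ for all $i\le m$.

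The case $s=1$ of (4) gives $\limsup\zeta/\lambda_m\le1$. So the variables $z_{i1}^2\bar\rho_1/\lambda_i$ are uniformly integrable. Since $P(\rho_1\ne\bar\rho_1)\to0$, condition (i) is equivalent to

$$\Psi_{ii}/\lambda_i\to0\qquad(i=1,\dots,m).\tag{22}$$

Assume (22), and put $t=(1+\varepsilon)\lambda_i$. For large $d$ we have $t-\zeta\ge\varepsilon\lambda_i/2$ and $F(t)\preceq I/t+\Psi/\{t(t-\zeta)\}$. Interlacing with the principal submatrix on the indices $i,\dots,m$ gives

$$f_i(t)\le\frac{\lambda_i}t+\sum_{j=i}^m\frac{\lambda_j\Psi_{jj}}{t(t-\zeta)}=\frac1{1+\varepsilon}+o(1).$$

Hence $\lambda_i\le\theta_i\le(1+\varepsilon)\lambda_i$ for large $d$.

For the converse, let $t>\zeta$. The second moment matrix of the stacked vector $\big((t-\bar\rho_1)^{1/2}w_1,\ (t-\bar\rho_1)^{-1/2}w_1\big)$ is

$$\begin{pmatrix}tI-\Psi&I\\ I&F(t)\end{pmatrix}\succeq0.$$

Thus $F(t)\succeq(tI-\Psi)^{-1}$. If $\zeta<t<\phi_i(\Lambda+\Psi)$, then $\Lambda-(tI-\Psi)$ has at least $i$ positive eigenvalues. Therefore

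$$f_i(t)\ge\phi_i\big((tI-\Psi)^{-1/2}\Lambda(tI-\Psi)^{-1/2}\big)>1.$$

Together with $\theta_i\ge\zeta$, this shows that $\theta_i\ge\phi_i(\Lambda+\Psi)$. Consequently,

$$\prod_{i=1}^m\frac{\theta_i}{\lambda_i}\ge\det(I+\Lambda^{-1/2}\Psi\Lambda^{-1/2})\ge1+\sum_{i=1}^m\frac{\Psi_{ii}}{\lambda_i}.$$

If the left side tends to one, (22) follows. □

*Proof of Corollaries 1 and 2.* The necessary condition in Corollary 1 is the case $s=1$ of (4). For sufficiency, bound the norm of each block of $B$ by its trace. Theorem 1 then gives w.h.p.

$$\|U_2\|\le r\max_k\rho_k+(2r+1)\delta(\lambda_m+\max_k\rho_k).$$

So $\|U_2\|/\lambda_m\le1+o_p(1)$, and Lemma 4 and Theorem 2 apply.

For Corollary 2, let $m'$ be the last index with $\alpha_{m'}=\alpha_i$, and use $m'$ in place of $m$ in (2). Both (A-i) and (A-ii) hold. The contribution of the components $m'<j\le m$ to $\max_k\rho_k$ is at most $\sum_{m'<j\le m}\lambda_jn^{-1}\sum_kz_{jk}^2=o_p(\lambda_i)$. For the other components, Minkowski's inequality gives

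$$E\max_k\Big\{n^{-1}\sum_{j>m}(h_j^Tx_k)^2\Big\}^{p/2}\le Cn(d/n)^{p/2}=o(\lambda_i^{p/2}).$$

Hence $\max_k\rho_k=o_p(\lambda_{m'})$. By independence, $nP(\rho_1>\varepsilon\lambda_{m'})\to0$ for every $\varepsilon>0$. This gives both condition (i) and the sufficient condition of Corollary 1. □

*Proof of Proposition 1.* In both cases $E(gg^T)=I$ and $\|g\|^2=d-1$, which gives the first assertions. Assumptions (A-i) and (A-ii) hold, and so does condition (i), because $z_{11}\rho_1=0$. The ratio $\rho_1/\lambda_1$ takes the values $0$ and $\omega+o(1)$, each with probability $1/2$. Thus (4) with $t=\lambda_1$ holds for $s=1$ and all $\varepsilon$ exactly when $\omega\le1$.

In (a), Hoeffding's inequality bounds the probability of a given edge of $\Gamma(\varepsilon)$ by $2\exp\{-\varepsilon^2(d-1)/2\}$. So (4) holds for every $s\ge2$.

In (b), let $2\le s\le r$. The set $\{1,\dots,s\}$ can be $\varepsilon$-linked only if $y_1,\dots,y_s$ are nonzero and parallel. In that event it is linked for $\varepsilon<\omega/(1+\omega)$ and large $d$, and $\|\sum_{k\le s}y_ky_k^T\|=\{s\omega+o(1)\}n\lambda_1$. The probability of the event, multiplied by $n^s$, is

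$$n^s2^{-s}(d-1)^{1-s}\sim\omega^{-s}d^{1-s\alpha},$$

which does not tend to zero. So (4) holds for this $s$ and all $\varepsilon$ exactly when $s\omega\le1$. Theorem 2 completes the proof. □

*Proof of Theorem 4.* Bounded fourth moments imply (A-i), and (A-iv) implies $\mathcal C(\lambda_m)$. The hypotheses of Lemma 6 then follow from Theorem 2, Lemma 4, Lemma 5(b) and (22). Since $\|T-I\|^2=O_p(n^{-1})$, (17) and Lemma 7 show that (8) and (9) are equivalent.

Under the additional assumptions, Lindeberg's theorem gives $L_d=\sqrt{n/M_i}\,(T_{ii}-1)\Rightarrow N(0,1)$. So (8) implies (10).

Conversely, assume (10), and let $Y_d$ be the positive part of $\sqrt{n/M_i}\,\Delta$. The negative part is $o_p(1)$ by (17), so $L_d+Y_d\Rightarrow N(0,1)$. Hence

$$E\{\arctan(L_d+Y_d)-\arctan L_d\}\to0.$$

The integrand is nonnegative and $L_d$ is tight. Therefore $Y_d=o_p(1)$, which gives (8). □

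*Proof of Theorems 5 and 6.* Put $\ell=\hat\lambda_i/\lambda_i$ and $g=n^{-1/2}\mathbf z_i^T\hat u_i$. By Theorem 3, $\ell\ge1-o_p(1)$, so $\hat h_i$ is well defined w.h.p. Also $0\le g\le T_{ii}^{1/2}=1+o_p(1)$. Direct calculation gives

$$h_i^T\hat h_i=g/\sqrt\ell,\qquad V(\hat s_i)/\lambda_i=(\sqrt\ell-g)^2+(T_{ii}-g^2).$$

Thus (11) and $V(\hat s_i)/\lambda_i=o_p(1)$ are each equivalent to the statement that both $\ell$ and $g$ tend to one in probability. This proves Theorem 6. With Theorem 2, it also proves the necessity in Theorem 5.

Finally, assume (A-iii), (A-iv) and condition (i). Theorem 2 gives $\ell=1+o_p(1)$. The other hypotheses of Lemma 6 follow from Lemma 4, Lemma 5(b) and (22), none of which uses fourth moments. Hence $g=1+o_p(1)$. □
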